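# Invariant Graph Learning without Environment Labels: Generic Identifiability and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of CIGA (Chen et al., 2022) asserts that a min-max optimal graph classifier can be learned without environment labels. We show that its hypotheses are insufficient for any learner, and prove a replacement for generic discrete latent variables. The replacement allows an arbitrary unknown invertible graph generator and needs neither balanced environments nor a subgraph size. For label-driven spurious features, it also allows generators with a constant fraction of collisions.

We then determine the sample complexity, up to logarithmic factors, in a smoothed model with $K$ classes, $m$ invariant patterns and $n$ spurious patterns. It is $mn$ when the spurious feature is driven by the invariant feature, and $mn\,(mn^2)^{2/K}$ when it is driven by the label. One polynomial-time algorithm attains both rates without knowing which case holds.

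## 1 Introduction

A graph classifier generalizes out of distribution (OOD) if it relies on the cause $C$ of the label $Y$ and ignores the spurious feature $S$. Chen et al. [1] study two ways in which $S$ can arise. With fully informative invariant features (FIIF), $S$ is driven by $C$. With partially informative invariant features (PIIF), $S$ is driven by $Y$. Their Theorem 3.1 states that the CIGA objectives yield a min-max optimal graph neural network (GNN) in both cases. It assumes an invertible generator, equally large training environments, and $H(C|Y)\le H(S|Y)$.

Two difficulties remain. Models satisfying these hypotheses can have identical training laws and incompatible optimal predictors (Sec. 2.3). Moreover, a population guarantee does not say how many graphs are needed. We therefore ask:

> *When do pooled graphs determine the invariant predictor, and how many graphs does it take?*

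Under PIIF, the log-likelihood ratio of the graph is the sum of an invariant term and a spurious term. Our method, Likelihood-Ratio Factorization (LRF), recovers the two terms from their sums. We prove three results.

- **Identification (Theorem 3.1).** For generic discrete mechanisms, every solution of a repaired CIGA objective yields an invariant GNN. Two classes and one training environment suffice. Under PIIF, identification also survives a constant fraction of collisions in the generator.
- **An efficient learner (Theorem 3.2).** In a smoothed model, we bound the worst-environment excess risk of a polynomial-time algorithm.
- **Optimality (Theorem 3.3).** The resulting sample sizes are optimal up to logarithms. For binary labels they are $mn$ under FIIF and $m^2n^3$ under PIIF.

Discreteness and genericity are additions to the hypotheses of [1]. Proposition 2.5 shows that identification can fail without either one.

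**Related Work.** ZIN [2] and GALA [3] prove impossibility results by exchanging invariant and spurious features, and we reuse that device. GALA's positive result assumes variation sufficiency, variation consistency, and an assistant model that is prone to spurious correlations. Our counterexample satisfies both variation assumptions, so these alone do not suffice. LECI [4] covers FIIF and PIIF using environment labels. The recent CIG criterion [5] needs no such labels, but it excludes descendants of $Y$, and hence PIIF. Zhou et al. [6] give finite-sample rates for linear Gaussian models with observed environments.

Independence of stable and spurious features given the label is exploited, with environment labels, in [7, 8]. Nonlinear ICA can use the class as an auxiliary variable when the mixing is smooth and there are enough classes [9]. Recovering independent components from a permuted discrete law is studied in [10].

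Our finite-sample problem resembles geometric planted matching [11, 12], except that the reference point cloud is unknown. Our lower bound adapts the argument of [12], which uses disjoint pairs of nearby points. The random model follows the idea of smoothed analysis [13]. We know of no earlier matching sample bounds for the model of [1].

## 2 OOD Generalization on Graphs through the Lens of Likelihood Ratios

### 2.1 Problem Setup

We observe graphs $G$ with labels $Y\in[K]$, $K\ge2$. They are pooled from unknown training environments in arbitrary proportions, and $P$ denotes the pooled law. Graphs are taken up to isomorphism. As in the analysis of [1], we do not limit expressivity, so a GNN is any measurable, possibly randomized, predictor. Its error probability in environment $e$ is $R^e$.

**Definition 2.1 (Invariant GNN).** The *regret* of $f$ is
$$\operatorname{Reg}(f)=\sup_{e\in\mathcal E_{\rm all}}R^e(f)-\inf_{f'}\sup_{e\in\mathcal E_{\rm all}}R^e(f').$$
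We call $f$ *invariant* if its regret is zero.

### 2.2 Graph Generation Process

All environments share the law of $(C,Y)$ and a *generator* that produces $G$ from $(C,S)$. An environment is a kernel $Q(s|c,y)$, and $\mathcal E_{\rm all}$ contains every such kernel. The pooled training kernel has the form $Q(s|c)$ (FIIF) or $Q(s|y)$ (PIIF). Pooling preserves either form.

The generator may use extra randomness, such as continuous node features. It is *invertible* if $(C,S)$ is a function of $G$. Hypothesis (a) of [1, Theorem 3.1] gives this once $S$ is identified with the spurious subgraph. We do not require $C$ or $S$ to appear as a subgraph.

For an invertible generator, the min-max risk is
$$R^*=1-\mathbb E\max_yP(y|C).$$
Indeed, predicting a Bayes label of $C$ has risk $R^*$ in every environment. No predictor does better when $S$ is independent of $(C,Y)$.

For a variable $W$, define its log-likelihood ratio
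$$L_W=\Big(\log\frac{dP_{W|Y=y}}{dP_{W|Y=K}}(W)\Big)_{y<K}.$$
For an invertible generator and positive probabilities,
$$L_G=L_C\quad\text{(FIIF)},\qquad L_G=L_C+L_S\quad\text{(PIIF)}.\tag{1}$$
Let $\mathcal A$ be the range of $L_C$. Let $\mathcal B$ be the range of $L_S$ under PIIF, and $\{0\}$ under FIIF.

**Assumption 2.2 (Generic Discrete Mechanism).** The latent supports are countable, all $P(c,s,y)$ are positive, and $L_C$ is injective and nonconstant. Under PIIF, $L_S$ is injective and $I(C;S)>0$. Finally, for $\xi_r\in\mathcal A$ and $\zeta_r\in\mathcal B$, the equality
$$(\xi_1+\zeta_1)+(\xi_2+\zeta_2)=(\xi_3+\zeta_3)+(\xi_4+\zeta_4)\tag{2}$$
holds only if $\{\xi_1,\xi_2\}=\{\xi_3,\xi_4\}$ and $\{\zeta_1,\zeta_2\}=\{\zeta_3,\zeta_4\}$ as multisets.

On finite supports of size at least two, this holds for Lebesgue-almost every pooled mechanism. Each forbidden equality is a nontrivial linear equation in the unnormalized log-probabilities, and $I(C;S)=0$ imposes a nontrivial polynomial equation on the probabilities.

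**Assumption 2.3 (Orientation).** Under PIIF, $H(C|Y)\ne H(S|Y)$ and the learner knows which is smaller.

The strict form of the entropy assumption in [1] is one of these two cases. For finite samples we use a quantitative form of genericity.

**Assumption 2.4 (Smoothed Mechanism).** Let $C\in[m]$ and $S\in[n]$, with $m,n\ge2$ and $N=mn$. The vectors $a_1,\dots,a_m,b_1,\dots,b_n\in[0,B]^K$ are independent, with densities at most $\Lambda$. We set $P(C=i,Y=y)\propto e^{a_i(y)}$.

- Under PIIF, $Q(j|y)=e^{b_j(y)}/\sum_{j'}e^{b_{j'}(y)}$.
- Under FIIF, $Q(j|i)$ is any nonrandom kernel with entries in $[e^{-B}/n,e^B/n]$.

The generator is any deterministic injection, and it may depend on $(a,b)$.

### 2.3 Challenges of Learning without Environment Labels

**Does intra-class mutual information constrain the featurizer?** CIGA constrains its featurizer $g$ to maximize $I(g(G);g(\widetilde G)|Y)$, where $\widetilde G$ is another sample from the class of $G$. For independent samples this quantity is zero for every $g$. This remark concerns the population objective, not the contrastive loss used in the experiments of [1].

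**Could another objective succeed under the same hypotheses?** Part (i) below shows that none can. It uses label noise, without which PIIF would be a special case of FIIF.

**Proposition 2.5 (Three Obstructions).**

(i) There are two finite PIIF models with the same pooled law such that every predictor has regret at least $3/40$ in one of them. Both have invertible generators, equally large training environments, invariant subgraphs of the same fixed size, $H(C|Y)<H(S|Y)$, and $I(C;Y)>I(S;Y)$.

(ii) Exchanging $C$ and $S$ in a PIIF model preserves the pooled law and Assumption 2.2. Hence the orientation cannot be learned.

(iii) Consider PIIF with $K=2$ and real latents $C=L_C$, $S=L_S$ having positive class-conditional densities. For every such mechanism and every injective generator, there is a second injective generator with the same pooled law such that no predictor is invariant for both.

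The proof is in Appendix A.

## 3 Likelihood-Ratio Factorization for OOD Generalization on Graphs

### 3.1 Population Objective

We keep the objective function of CIGAv2 and replace its constraints. Over pairs of representations $U=u(G)$ and $V=v(G)$, solve
$$\max\ I(U;Y)+I(V;Y)\quad\text{s.t.}\quad I(U;V|Y)=0,\quad I(U,V;Y)=I(G;Y).\tag{3}$$
If one member of the solution is independent of $Y$, select the other. Otherwise compare $H(L_U|Y)$ with $H(L_V|Y)$, and select the member that the orientation designates as $C$. Predict a Bayes label from the selected member.

### 3.2 Finite-Sample Algorithm

Under PIIF and Assumption 2.4, the vectors $x_g=(\log P(g,y))_y$ form a translate of $\{a_i+b_j\}$. The algorithm finds this structure by looking for differences that recur many times.

Given $M$ samples, let $\hat x_g(y)$ be the logarithm of the empirical frequency of $(g,y)$. The learner takes $N$ to be the number of distinct observed graphs. All norms are maximum norms. Put
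$$\lambda=\log N,\quad\delta=\lambda\sqrt{N/M},\quad D=\{\hat x_h-\hat x_g\}_{g,h},\quad Jz=(z(y)-z(K))_{y<K}.$$
A graph $h\ne g$ is a *$t$-partner* of $g$ if $\|\hat x_h-\hat x_g-t\|\le4\delta$. Let $Z(t)$ be the set of graphs that have a $t$-partner. Let $Z(t,t')$ be the set of graphs that have a $t$-partner and a different $t'$-partner.

**Algorithm LRF.** If a step is undefined, return an arbitrary predictor.

1. **Test for FIIF.** Let $\Pi=\max_g\#\{h:\|J\hat x_h-J\hat x_g\|\le4\delta\}$. If $|Z(t)|\le\lambda^2(N^2\delta^K+\Pi)$ for every $t\in D$ with $\|Jt\|>12\delta$, return $g\mapsto\arg\max_y\hat x_g(y)$.
2. **Find graphs sharing a latent value.** Let $Z$ be a largest $Z(t)$, $t\in D$. If $|Z|<N/2$, replace it by a largest $Z(t,t')$, $t,t'\in D$.
3. **Recover one factor.** Collect $0$ and all $t\in D$ with $|Z\cap Z(t)|\ge|Z|/2$. Choose a maximal subset $\{t_w\}$ with pairwise distances above $12\delta$.
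4. **Assign graphs.** For each $g$, choose $w(g)$ such that, for every $w'$, the point $\hat x_g-t_{w(g)}+t_{w'}$ is within $14\delta$ of some $\hat x_h$.
5. **Orient and predict.** Set $\hat p(w|y)=e^{t_w(y)}/\sum_{w'}e^{t_{w'}(y)}$ and $\hat\pi_y=\sum_ge^{\hat x_g(y)}$. Let $\hat H_1$ be the conditional entropy of $\hat p$ under $\hat\pi$. Let $\hat H_2=\hat H(G|Y)-\hat H_1$, using the empirical entropy. Compare $\hat H_1$ and $\hat H_2$ to decide, by the orientation, which factor is $C$. If it is the first, predict $\arg\max_y\hat\pi_y\hat p(w(g)|y)$. Otherwise predict $\arg\max_ye^{\hat x_g(y)}/\hat p(w(g)|y)$.

Given the table of counts, LRF uses $O(N^6)$ operations. It needs none of $m,n,B,\Lambda$ as input.

### 3.3 Theoretical Analysis and Discussions

**Theorem 3.1 (Pooled Graphs Determine an Invariant GNN).** Suppose that Assumption 2.3 holds.

(i) Let the generator be invertible and let Assumption 2.2 hold. Then (3) has a solution. Up to order, every solution satisfies $(L_U,L_V)=(L_C,0)$ under FIIF and $(L_U,L_V)=(L_C,L_S)$ under PIIF, almost surely. The selected predictor is an invariant GNN.

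(ii) Consider PIIF models with unknown finite supports $[m],[n]$, where $m,n\ge2$, and an unknown deterministic generator. Suppose that in each row and each column of $[m]\times[n]$, at most one eighth of the cells share their graph with another cell. Outside a Lebesgue-null set of mechanisms, the pooled law determines the mechanism and the generator up to relabeling of latent values. It therefore determines an invariant GNN.

From here on, implicit constants depend only on $K,B,\Lambda$. Expectations are over the model and the sample.

**Theorem 3.2 (Finite-Sample Guarantee).** Let Assumption 2.4 hold and let $M\le N^5$. Under FIIF, the output $\hat f$ of LRF satisfies
$$\mathbb E\operatorname{Reg}(\hat f)=O(\delta).$$
Under PIIF, let $\Gamma$ be the event $|H(C|Y)-H(S|Y)|\ge\lambda^2\delta$. Given the orientation,
$$\mathbb E[\operatorname{Reg}(\hat f)\mathbf 1_\Gamma]=O\big(\delta+\lambda^6mn^2\delta^K\big).$$

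**Theorem 3.3 (Lower Bounds).** Let all $a_i,b_j$ be uniform on $[0,1]^K$. There is a distribution over injective generators under which every learner, even one given $(a,b)$, satisfies:

(i) under PIIF, $\mathbb E\operatorname{Reg}=\Omega\big(\min\{1,\ mn^2(N/M)^{K/2}\}\big)$;

(ii) under FIIF with uniform $Q$, $\mathbb E\operatorname{Reg}=\Omega(1)$ whenever $M\le N/11$.

Each of these generators only adds edges between an invariant subgraph and a spurious subgraph of fixed, known sizes.

The three theorems are proved in Appendices B, C and D, respectively.

**Sample complexity.** Fix a sufficiently small constant target regret, and suppose that $\Gamma$ has probability tending to one. Theorems 3.2 and 3.3 then give the following sample sizes, in the worst case over Assumption 2.4 and up to powers of $\log N$.

| Training model | $K$ classes | Binary labels |
|---|---|---|
| FIIF | $mn$ | $mn$ |
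| PIIF | $mn\,(mn^2)^{2/K}$ | $m^2n^3$ |

In the uniform model, the two conditional entropies lie in $[\log m-1,\log m]$ and $[\log n-1,\log n]$. So if $m$ and $n$ differ by a factor of at least three, $\Gamma$ holds surely at the PIIF sample size for large $N$.

**Scope.** Genericity excludes some structured mechanisms, such as a PIIF feature $S$ whose pooled law splits into two conditionally independent informative parts. The finite-sample results concern deterministic injective generators. The PIIF lower bound uses the fact that $\mathcal E_{\rm all}$ also contains FIIF test shifts. We do not claim that the fraction $1/8$ or the logarithmic factors are optimal.

## 4 Conclusions

The guarantee proposed for CIGA fails under its stated hypotheses. After a change of constraints, it holds for generic discrete mechanisms and arbitrary invertible generators. In the smoothed model, the invariant predictor can be learned efficiently from a nearly optimal number of graphs, and PIIF costs polynomially more than FIIF.

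# Appendix

## A Proof for Proposition 2.5

**(i)** Let $Y$ be uniform on $\{\pm1\}$. Obtain $X_1,\dots,X_5$ by flipping $Y$ independently with probabilities $\frac25,\frac14,\frac14,\frac12,\frac12$. Let $G$ be the complete graph on five nodes with features $(r,X_r)$.

The first model has $C=(X_1,X_2)$ and $S=(X_3,X_4,X_5)$. The second exchanges the roles of $X_2$ and $X_3$. In each, the spurious flip probability $\frac14$ is the average of $\frac15$ and $\frac3{10}$ over two equally large environments. We have $H(C|Y)<2\log2<H(S|Y)$, both in each environment and after pooling. In the pooled law, $I(C;Y)>I(X_2;Y)=I(S;Y)$.

The Bayes label of $C$ is $X_2$ in the first model and $X_3$ in the second. In both,
$$|P(c,1)-P(c,-1)|\ge\tfrac12\big(\tfrac34\cdot\tfrac25-\tfrac14\cdot\tfrac35\big)=\tfrac3{40}.$$
Test each model with $S$ uniform and independent of $(C,Y)$. On each of the 16 graphs with $X_2\ne X_3$, the probabilities of departing from the two Bayes labels sum to one. Hence the two regrets sum to at least $16\cdot\frac18\cdot\frac3{40}=\frac3{20}$.

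**(ii)** The pooled latent law $P(y)P(c|y)P(s|y)$ and Assumption 2.2 are symmetric in the two latents. Exchange the arguments of the generator as well.

**(iii)** We use a measure-preserving map, in the spirit of [14]. By (1), $T=C+S$ is sufficient for $Y$. So the conditional distribution function $F_T$ of $C$ given $(T,Y)$ does not depend on $Y$. It is continuous and strictly increasing for almost every $T$.

Put $C'=F_T^{-1}(1-F_T(C))$ and $\iota(C,S)=(C',T-C')$, with $\iota$ the identity at exceptional values of $T$. This involution preserves the law of $(C,S)$ given $Y$. Thus the generators $\varphi$ and $\varphi\circ\iota$ give the same pooled law.

Test with $S$ independent of $(C,Y)$ and having a positive density. This shows that an invariant predictor for $\varphi$ must almost surely threshold $C$ at $\log(P(Y=2)/P(Y=1))$. On the same graphs, an invariant predictor for $\varphi\circ\iota$ must threshold $C'$ at that value. Given $T$, the map $C\mapsto C'$ is a decreasing bijection of $\mathbb R$. The two rules therefore disagree with positive probability. ∎

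## B Proof for Theorem 3.1

### B.1 Proof for part (i)

Taking $(\xi_2,\zeta_2)=(\xi_4,\zeta_4)$ in (2) shows that each point of $\mathcal A+\mathcal B$ has a unique $\mathcal A$-component and $\mathcal B$-component. In particular,
$$(\mathcal A-\mathcal A)\cap(\mathcal B-\mathcal B)=\{0\}.\tag{4}$$

Let $(U,V)$ be feasible. The second constraint gives $P(Y|U,V)=P(Y|G)$, and the first then gives $L_G=L_U+L_V$. All class-conditional laws of $G$ are equivalent, so we may work given $Y=K$.

Under this law, $L_U$ and $L_V$ are independent and their sum is countably valued. By Fubini's theorem, each is countably valued almost surely. Their sets of atoms $\mathcal U,\mathcal V$ satisfy $\mathcal U+\mathcal V=\mathcal A+\mathcal B$.

*Case 1: both sets have at least two points.* Take $\mu\ne\mu'$ in $\mathcal U$ and $\nu\ne\nu'$ in $\mathcal V$. Apply (2) to
$$(\mu+\nu)+(\mu'+\nu')=(\mu+\nu')+(\mu'+\nu).$$
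The point $\mu+\nu'$ differs from both points on the left, so it takes one component from each. This is impossible when $\mathcal B=\{0\}$, so the model is PIIF.

There are two alternatives. In the first, $\mu+\nu$ shares its $\mathcal A$-component with $\mu+\nu'$ and its $\mathcal B$-component with $\mu'+\nu$. Then $\mu'-\mu\in\mathcal A-\mathcal A$ and $\nu'-\nu\in\mathcal B-\mathcal B$. The second alternative exchanges $\mathcal A$ and $\mathcal B$.

By (4), the alternative is determined by $(\mu,\mu')$ alone, and also by $(\nu,\nu')$ alone. It is therefore the same for all choices. After exchanging $U$ and $V$ if needed, $\mu+\nu=\xi(\mu)+\zeta(\nu)$ for all $\mu,\nu$, with $\xi(\mu)\in\mathcal A$ and $\zeta(\nu)\in\mathcal B$.

It follows that $\mu-\xi(\mu)$ is constant, that is, $L_U-L_C$ is constant. The constant is zero, because
$$\mathbb E[e^{L_U(y)}|Y=K]=1=\mathbb E[e^{L_C(y)}|Y=K].$$
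Thus $(L_U,L_V)=(L_C,L_S)$.

*Case 2: one set, say $\mathcal V$, is a single point.* The same normalization gives $L_V=0$. Hence $L_U=L_G$, and the objective equals $I(G;Y)$.

Under FIIF only Case 2 occurs, and $(G,\text{constant})$ is feasible. Under PIIF, $(C,S)$ is feasible. Every pair in Case 1 has objective
$$I(C;Y)+I(S;Y)=I(G;Y)+I(C;S)>I(G;Y),$$
so the solutions are exactly the feasible pairs in Case 1.

Under PIIF, injectivity gives $H(L_C|Y)=H(C|Y)$ and $H(L_S|Y)=H(S|Y)$. In both models, the selected member therefore has posterior $P(Y|C)$ almost surely under $P$. Every environment is absolutely continuous with respect to $P$, so the predictor has risk $R^*$ in all of them. ∎

### B.2 Proof for part (ii)

Let $\varphi$ be the generator, $p_i=P(C=i|Y=1)$ and $q_j=P(S=j|Y=1)$. Then
$$P(g|Y=1)=F_g(p,q),\qquad F_g=\sum_{\varphi(i,j)=g}p_iq_j.$$
Discard mechanisms with a zero probability. Also discard those at which some nonzero rational polynomial, homogeneous in $p$ and in $q$ separately, vanishes. Together these form a null set.

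Call a cell, and its graph, *clean* if no other cell produces that graph. Call four distinct graphs a *rectangle*, with diagonals $\{g,g'\}$ and $\{h,h'\}$, if
$$P(g|1)P(g'|1)=P(h|1)P(h'|1).$$
Rectangles can be read from the pooled law.

*Structure of rectangles.* The equality forces the polynomial identity $F_gF_{g'}=F_hF_{h'}$. Distinct graphs have disjoint fibers, so their polynomials are not proportional. By unique factorization, all four polynomials are reducible. A reducible bilinear form with coefficients in $\{0,1\}$ equals $(\sum_{I}p_i)(\sum_{T}q_j)$ for some index sets $I,T$. Matching factors shows that the four fibers are
$$I\times T,\quad I'\times T',\quad I\times T',\quad I'\times T.$$
Conversely, four clean cells at the corners of a $2\times2$ subtable form a rectangle.

*Recognizing clean graphs.* The number $N'$ of distinct graphs lies in $[7mn/8,mn]$. If all cells are clean, each lies in $(m-1)(n-1)\ge N'/4$ rectangles. Otherwise $m,n\ge8$, and each clean cell lies in at least
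$$(7m/8-1)(3n/4-1)\ge15mn/32>N'/4$$
rectangles. To see this, choose first a second row and then a second column.

Now suppose that a graph which is not clean lies in a rectangle. Its fiber is $I\times T$ with, say, $|I|\ge2$. The graph with fiber $I\times T'$ is not clean and meets a fixed row of $I$, which leaves at most $n/8$ choices. The graph with fiber $I'\times T$ meets a fixed column of $T$, which leaves at most $m$ choices. These two graphs determine the rectangle, so there are at most $mn/8<N'/4$ rectangles.

Thus the clean graphs are exactly those lying in at least $N'/4$ rectangles.

*Recovering the model.* Two clean cells are adjacent corners of a rectangle exactly when they share a row or a column. The maximal cliques of this relation are the clean parts of the rows and columns. Their intersection graph is bipartite. It is connected because any two rows are both clean in some column. So rows and columns are determined up to exchanging the two families.

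Ratios of $P(g|y)$ along these lines, followed by normalization, give $P(C|Y)$ and $P(S|Y)$. The orientation tells which is which. The products $p_iq_j$ are linearly independent over $\mathbb Q$, so $P(g|1)$ determines the fiber of every graph $g$.

Finally, the worst-case risk of a randomized predictor $f$ is
$$\sum_{c,y}P(c,y)\max_s\big(1-f(y|\varphi(c,s))\big).$$
All of its ingredients are now known, and minimizing it is a linear program. ∎

## C Proof for Theorem 3.2

Since $M\le N^5$, we have $\delta\ge N^{-2}$. We may assume that $N$ is large and $\delta\le1$, because otherwise the bounds are trivial. We identify graphs with cells $(c,s)$.

### C.1 Preliminaries

Every $P(g,y)$ is $\Theta(1/N)$. By Chernoff's bound, with probability $1-O(N^{-2})$ all graphs are observed and
$$\|\hat x_g-x_g\|\le\delta\quad\text{for all }g.\tag{5}$$
We work on this event. A $t$-partner $h$ of $g$ then satisfies $\|x_h-x_g-t\|\le6\delta$.

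Each value of $C$ has probability $O(1/m)$. Therefore
$$\operatorname{Reg}(\hat f)=O(1/m)\cdot\#\{c:\hat f\text{ departs from the Bayes label of }c\text{ on some }(c,s)\}.\tag{6}$$
Call $c$ *tied* if two coordinates of $a_c$ are within $26\delta$. This has probability $O(\delta)$, so tied values contribute $O(\delta)$ to the expectation of (6). For any other $c$, estimating $P(c,\cdot)$ within factors $e^{\pm13\delta}$ gives its Bayes label.

We need a standard tail bound and a counting lemma. The induction in the latter follows the idea of Kim and Vu [15].

**Lemma C.1.** Let $X_i\ge0$ be adapted to a filtration, with $\sum_i\mathbb E[X_i|\mathcal F_{i-1}]\le\mu$ almost surely. For $R,\tau>0$,
$$\Pr\Big(\sum_i\min(X_i,R)>2\mu+R\tau\Big)\le e^{-\tau}.$$

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the exponentials of the partial sums of $(\min(X_i,R)-2\mathbb E[X_i|\mathcal F_{i-1}])/R$ form a supermartingale. Apply Markov's inequality. ∎

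**Lemma C.2.** Let $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_\ell\in\mathbb R^d$ be independent, with $d\le K$, $k\ell=N$, norms $O(1)$ and densities $O(1)$. With probability $1-O(N^{-2})$, the following holds for all $r,s\in\{0,1,2\}$. Counting with multiplicity, every ball of radius $100\delta$ contains
$$O\big(\lambda^{r+s}(1+k^r\ell^s\delta^d)\big)$$
signed sums of $r$ distinct $\alpha$'s and $s$ distinct $\beta$'s.

*Proof.* Tile space with cubes of side $\delta$. Only $N^{O(1)}$ cubes can contain a sum, and each ball meets $O(1)$ cubes. We induct on $r+s$, the case $0$ being trivial.

Fix a cube and reveal the vectors one at a time. Let $X_i$ count the sums in the cube whose last revealed vector is the $i$th. The conditional means sum to $O(k^r\ell^s\delta^d)$. Deleting the last vector leaves a shorter sum in one of two translates of the cube. So whenever the shorter sums obey their bounds,
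$$X_i\le R=O\big(\lambda^{r+s-1}(1+k^r\ell^s\delta^d)\big).$$
Apply Lemma C.1 with $\tau$ a large multiple of $\lambda$, and take a union bound over cubes. ∎

### C.2 The FIIF case

Here $x_{(i,j)}=a_i+\log Q(j|i)\,\mathbf 1+\kappa$, with $\kappa$ common to all cells. Cells with the same $i$ have the same $Jx$, so $\Pi\ge n$. For the same reason, if $\|Jt\|>12\delta$, a cell and its $t$-partner have different values of $i$.

Fix a cube of the tiling and reveal $a_1,\dots,a_m$ in order. Let $X_i\le n$ count the cells $g=(i,j)$ for which some $h=(i',j')$ with $i'<i$ has $x_h-x_g$ in the cube. Its conditional mean is at most $\Lambda nN\delta^K$.

Apply Lemma C.1 with $R=n$, repeat in the reverse order, and take a union bound over cubes. With probability $1-O(N^{-2})$, every $t$ with $\|Jt\|>12\delta$ satisfies
$$|Z(t)|=O(N^2\delta^K+\lambda n).$$
For large $N$ this is below the threshold of Step 1, so LRF stops there. By (5) and (6), its expected regret is $O(\delta)$.

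### C.3 The PIIF case

Put $\theta=mn^2\delta^K$. We may assume $\lambda^6\theta\le1$. Let $k=\min(m,n)$ and $\ell=\max(m,n)$, so that
$$\ell\ge\sqrt N,\qquad k^2\ell\delta^K\le\theta.$$
Rename the family of $k$ vectors $\alpha_u$ and the other family $\beta_j$. Then $x_{(u,j)}=\alpha_u+\beta_j+\kappa$. In this subsection a *row* fixes $u$ and has $\ell$ cells, and a *column* fixes $j$ and has $k$ cells.

**Regularity events.** Assume the conclusion of Lemma C.2 for these vectors and for their images under $J$, which also have bounded densities. Let $\mathcal W$ consist of the $\alpha$'s, together with the $\beta$'s if $k>\ell/\lambda^3$. Then $|\mathcal W|^3\delta^K\le8\lambda^6\theta$. We also assume:

- **(E1)** $\|J\alpha_2-J\alpha_1\|>16\delta$.
- **(E2)** The members of $\mathcal W$ are more than $100\delta$ apart.
- **(E3)** If $k^2\le\ell$, then $\|(\alpha_w-\alpha_u)-(\alpha_{w'}-\alpha_{u'})\|>12\delta$ whenever $u\ne w$, $u'\ne w'$ and $u\ne u'$.
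- **(E4)** Let $(v_0,v_1,v_2)$ and $(v'_0,v'_1,v'_2)$ each be triples of distinct members of $\mathcal W$. If $\|(v_r-v_0)-(v'_r-v'_0)\|\le12\delta$ for $r=1,2$, then $v_0=v'_0$.

A nonzero integer linear form in the vectors has norm $O(\delta)$ with probability $O(\delta^K)$. Two linearly independent forms both do so with probability $O(\delta^{2K})$. For the latter, condition on all vectors outside a nonsingular $2\times2$ minor. Thus (E2) and (E3) fail with probability $O(\lambda^6\theta)$. Also, (E1) fails with probability $O(\delta^{K-1})=O(\delta)$.

Consider a violation of (E4) when (E2) holds. Let $d_r$ be the coefficient vector of the formal expression $v_r-v'_r$, so $d_0\ne0$. If $d_1$ or $d_2$ were zero, then $\|v_0-v'_0\|\le12\delta$, contrary to (E2). Hence $d_0,d_1,d_2$ are distinct points of Euclidean length $\sqrt2$, and so they are not collinear. The forms $d_1-d_0$ and $d_2-d_0$ are therefore independent. Such violations have total probability $O(|\mathcal W|^6\delta^{2K})=O(\lambda^6\theta)$.

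All the events hold together with probability $1-O(\delta+\lambda^6\theta)$.

**Step 1 does not stop.** For $t=\hat x_{(2,1)}-\hat x_{(1,1)}$, the set $Z(t)$ contains row $1$. By (E1), $\|Jt\|>12\delta$. Since $K\ge2$,
$$N\delta^{K-1}\le k\ell\delta^{K/2}\le\sqrt\ell.$$
Lemma C.2 in dimension $K-1$ now gives $\Pi=O(\lambda^2\sqrt\ell)$. Also $N^2\delta^K\le\theta\ell$. So the threshold is $o(\ell)$, while $|Z(t)|\ge\ell$.

**Step 2 finds a line.** Call two cells *skew* if they share neither a row nor a column. Uniformly in $t$, Lemma C.2 bounds the number of pairs $g\ne h$ with $\|x_h-x_g-t\|\le12\delta$:
$$\begin{aligned}
\text{skew pairs:}&\quad O\big(\lambda^4(1+k^2\ell^2\delta^K)\big)=o(\ell),\\
\text{pairs in a row:}&\quad k\cdot O\big(\lambda^2(1+\ell^2\delta^K)\big)=O(\lambda^2k)+o(\ell),\\
\text{pairs in a column:}&\quad \ell\cdot O\big(\lambda^2(1+k^2\delta^K)\big)=O(\lambda^2\ell).
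\end{aligned}\tag{7}$$
We claim that $|Z|\ge\ell$ and that all but $o(\ell)$ cells of $Z$ lie in a single row or column.

Suppose first that $Z=Z(t)$, so $|Z|\ge N/2\ge\ell$. By (7), $k=O(\lambda^2)$. Hence $k^2\le\ell$, and only $o(\ell)$ cells have a partner outside their column. By (E3), the remaining cells of $Z$ lie in one row.

Otherwise $Z=Z(t,t')$. Then $k\ge3$, because for $k=2$ a row already has $N/2$ cells. The differences from $(1,1)$ to $(2,1)$ and to $(3,1)$ show that $|Z|\ge\ell$.

For each $g\in Z$, fix its two partners $h,h'$. If the three cells are not on one line, two of them are skew. Either $g$ belongs to a skew pair, or $g$ is one of the two other corners determined by the skew pair $h,h'$. In the latter case $x_{h'}-x_h$ is within $12\delta$ of $t'-t$. By (7), these possibilities account for $o(\ell)$ cells $g$.

If $k\le\ell/\lambda^3$, triples within a row also account for only $o(\ell)$ cells. Every remaining triple gives a triple in $\mathcal W$ whose differences are within $6\delta$ of $(t,t')$. By (E4), all these triples have the same first vector. Their cells $g$ therefore lie on one line, which proves the claim.

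If this line is a column, then $k\ge(1-o(1))\ell$, and we exchange the names of the two families. After the exchange, (E2) still applies to the $\alpha$'s, $|Z|\ge\ell\ge\sqrt N/2$, and $k^2\ell\delta^K=O(\theta)$. So we may assume that the line is a row $u_0$.

**Step 3 recovers the $\alpha$'s.** Let $t\ne0$ be collected in Step 3. At least $\ell/3$ cells of row $u_0$ have a $t$-partner. If $(u_0,j)$ has a partner $(w,j')$ with $j'\ne j$, then $\alpha_w+\beta_{j'}-\beta_j$ is within $6\delta$ of $t+\alpha_{u_0}$. By Lemma C.2, this occurs for $O(\lambda^3(1+k\ell^2\delta^K))=o(\ell)$ cells.

Some cell therefore has a partner in its own column, so $t$ is within $6\delta$ of some $\alpha_w-\alpha_{u_0}$. Conversely, $\hat x_{(w,1)}-\hat x_{(u_0,1)}$ is collected for every $w$. By (E2), the maximal separated subset has exactly one member $t_w$ for each $w\in[k]$, and
$$\|t_w-(\alpha_w-\alpha_{u_0})\|\le6\delta.\tag{8}$$

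**Step 4 errs only on ambiguous cells.** Call $g=(u,j)$ *ambiguous* if either of the following holds:

- **(a)** $\|x_g-x_h\|\le28\delta$ for some $h\ne g$;
- **(b)** $k\le\lambda^4$, and $\|x_g+\alpha_u-\alpha_w-x_h\|\le28\delta$ for some $w\ne u$ and some $h$.

This definition does not depend on the sample, because (a) is symmetric and no exchange of names occurs when $k\le\lambda^4$. All the linear forms involved are nonzero: in (b), the coefficient of $\alpha_u$ is at least one. Thus each cell is ambiguous with probability $O(\lambda^4N\delta^K)$.

By (5) and (8), the true index $u$ passes the test in Step 4. Suppose that $w\ne u$ passes too. Then for every $w'$ there is a cell $(w'',j')$ with
$$\|x_g-\alpha_w+\alpha_{w'}-x_{(w'',j')}\|\le28\delta.$$
If $k\le\lambda^4$, taking $w'=u$ gives (b).

If $k>\lambda^4$, note that all the sums $\alpha_{w'}-\alpha_{w''}-\beta_{j'}$ lie in one ball of radius $28\delta$. By Lemma C.2, only $O(\lambda^3(1+k^2\ell\delta^K))=O(\lambda^3)$ of them have $w'\ne w''$. So $w''=w'$ for some $w'$. Then $\|x_g-x_{(w,j')}\|\le28\delta$, which gives (a).

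**Step 5 predicts correctly.** By (8), $\hat p$ is within factors $e^{\pm12\delta}$ of the conditional law, given $Y$, of the latent indexed by $u$. By (5), $\hat\pi$ is within factors $e^{\pm\delta}$ of the law of $Y$.

Since $H(G|Y)=H(C|Y)+H(S|Y)$, both entropy estimates have error $O(\lambda\delta)$. On $\Gamma$, the algorithm therefore decides correctly which factor is $C$. In either case, its score on an unambiguous cell $(c,s)$ is within factors $e^{\pm13\delta}$ of $P(c,y)$.

A value $c$ is thus counted in (6) only if it is tied or one of its $n$ cells is ambiguous. This has probability
$$O(\delta+\lambda^4nN\delta^K)=O(\delta+\lambda^4\theta).$$
Adding the failure probability of the regularity events completes the proof. ∎

## D Proof for Theorem 3.3

**The generators.** Let $\nu=2(m+n)+N$. The invariant subgraph $G_c(i)$ has $\nu$ nodes and $i$ disjoint edges. The spurious subgraph $G_s(j)$ has $\nu$ nodes and $j$ disjoint edges. For $r\in[N]$, let $H_r$ have $2\nu$ nodes and $m+n+r$ disjoint edges.

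For any $i,j,r$, we obtain $H_r$ by matching $m+n+r-i-j$ isolated nodes of $G_c(i)$ to isolated nodes of $G_s(j)$. So every bijection $\sigma:[m]\times[n]\to\{H_1,\dots,H_N\}$ is a generator of the stated kind. Draw $\sigma$ uniformly, independently of $(a,b)$.

**Exchanging two cells.** For $y\in\{1,2\}$, let
$$\mathcal Q_y=\{a:a(y)\in[\tfrac3{16},\tfrac14],\ a(y')\in[0,\tfrac1{16}]\text{ for all }y'\ne y\}.$$
If $a_i\in\mathcal Q_y$, then $P(i,y)$ exceeds every other $P(i,y')$ by $\Omega(1/m)$.

Condition on $(a,b)$. Take $g=(i,j)$ and $h=(i',j')$ with $a_i\in\mathcal Q_1$ and $a_{i'}\in\mathcal Q_2$. Suppose that exchanging $\sigma(g)$ and $\sigma(h)$ changes the law of the sample by at most $1/2$ in total variation. The graph $\sigma(g)$ has Bayes label $1$ before the exchange and $2$ after it. Averaging over $\sigma$ gives
$$\mathbb E\operatorname{err}(g)+\mathbb E\operatorname{err}(h)\ge\tfrac12,\tag{9}$$
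where $\operatorname{err}$ is the probability of departing from the Bayes label of $C$ on that cell.

Now suppose that $(a,b)$ determines $T$ such pairs, with no value of $C$ used twice. Consider the test environment in which $S$ is a function of $C$ that selects these cells. There $P(Y|G)=P(Y|C)$, so every cell contributes nonnegatively to the excess over $R^*$. By (9),
$$\mathbb E[\operatorname{Reg}|a,b]=\Omega(T/m).\tag{10}$$

**Part (i).** Let
$$\rho=\eta\min\{(N/M)^{1/2},(mn^2)^{-1/K}\}$$
for a small constant $\eta\le1/8$. Consider quadruples $(i,j,i',j')$ with $i\le m/2<i'$ and $j\ne j'$. There are $\Omega(m^2n^2)$ of them. Call one *close* if
$$\|a_i+b_j-a_{i'}-b_{j'}\|\le\rho.$$
Call it *useful* if it is close, $a_i\in\mathcal Q_1$, $a_{i'}\in\mathcal Q_2$, and no other close quadruple involves $i$ or $i'$.

Exchanging the cells of a close quadruple alters only $2K$ probabilities. Each is $O(1/N)$ and changes by a factor within $e^{\pm\rho}$. The $\chi^2$-divergence for one sample is therefore $O(\rho^2/N)$, and the Kullback–Leibler divergence for $M$ samples is $O(\eta^2)$. For small $\eta$, Pinsker's inequality bounds the total variation by $1/2$. So (10) applies with $T$ the number of useful quadruples.

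Fix a quadruple. With constant probability, $a_i\in\mathcal Q_1$, $a_{i'}\in\mathcal Q_2$ and $b_j\in[\frac38,\frac58]^K$. The ball of radius $\rho$ around $a_i+b_j-a_{i'}$ then lies in $[0,1]^K$, and $b_{j'}$ falls in it with probability $(2\rho)^K$.

At most $mn^2$ other quadruples involve $i$ or $i'$. Distinct quadruples give linearly independent integer forms, so any two are both close with probability at most $(2\rho)^{2K}$. Hence, for a constant $c_0>0$ independent of $\eta$,
$$\Pr(\text{useful})\ge c_0\rho^K-mn^2(2\rho)^{2K}\ge c_0\rho^K/2.$$
The last step holds for small $\eta$, since $mn^2\rho^K\le\eta^K$.

Thus $\mathbb ET=\Omega(m^2n^2\rho^K)$, and (10) gives
$$\mathbb E\operatorname{Reg}=\Omega(mn^2\rho^K)=\Omega\big(\min\{1,mn^2(N/M)^{K/2}\}\big).$$

**Part (ii).** Each cell has probability at most $e/N$. Exchanging two cells therefore changes the sample law by at most $2eM/N<1/2$ in total variation. Use the pairs $(2r-1,1),(2r,1)$ for which $a_{2r-1}\in\mathcal Q_1$ and $a_{2r}\in\mathcal Q_2$. Their expected number is $\Omega(m)$, so (10) gives $\mathbb E\operatorname{Reg}=\Omega(1)$. ∎
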